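\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Monotonicity of Equilibria in Multiclass Nonatomic Congestion Games}
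\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cominetti, Dose, and Scarsini proved that the equilibria of a singleton congestion game can be selected so that every load is nondecreasing in every demand. In their model all users face the same costs and cause the same congestion. We remove both assumptions. Each class of users has its own continuous nondecreasing cost function and its own positive impact on each resource, so that the game may have no convex potential and no continuous selection of equilibria.

For arbitrary strategy sets, classes, and impacts, we determine exactly when a monotonic selection exists for all costs. Each class must have this property when it is alone, and different classes must satisfy two combinatorial conditions involving pairs and triples of minimal strategies. Singleton games, and more generally matroid games, always qualify. In a routing game where two or more classes share one origin-destination pair and have edge-independent impacts, the networks that qualify are exactly the chains of parallel paths.
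\end{abstract}

\section{Introduction}

When more users compete for a set of resources, one expects every resource to become busier. Equilibria of congestion games do not always behave in this way. In the network of \citet{Braess} the central edge empties as the demand grows. \citet{Fisk} showed that extra traffic on one origin-destination (OD) pair can shorten the trips of another.

\citet{CDS} identified games that are free of these effects. Their main theorem states that every nonatomic congestion game with singleton strategies has a \emph{monotonic equilibrium selection} (MES): an equilibrium can be chosen for each demand vector so that all loads are nondecreasing in all demands. They extended the result to the constrained series-parallel games, which are built from singleton games.

These results concern homogeneous users, who perceive the same cost on a resource and contribute equally to its load. Many applications are different. Cars and trucks value time and tolls differently, and a truck obstructs a mountain road more than a motorway. In a data center, the work that a job generates depends on both the job and the machine. Such multiclass games have in general no convex potential. Their equilibrium loads may fail to be unique or to vary continuously, even with two resources and strictly increasing affine costs (Example~\ref{ex:jump}). The proof of the singleton theorem relies on all three properties. Our goal is to find out when its conclusion holds without them.

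\subsection{Our Results}

A \emph{multiclass structure} specifies the strategies of each commodity, a partition of the commodities into classes, and the positive impact of each class on each resource. The load of a resource is the impact-weighted sum of the flows through it. Each class has its own nonnegative, continuous, nondecreasing cost functions of these loads. We call the structure \emph{monotone} if it has a MES for all such costs. Only inclusion-minimal strategies matter for this property.

Our main result, Theorem~\ref{thm:main}, characterizes the monotone structures. It uses two notions. An \emph{exchange set} is the set of resources that a user gives up when moving between two strategies that can be the only cheapest ones. A \emph{stem} is a resource at which two of three tied strategies overlap, in the pattern of Definition~\ref{def:exchange}. A structure is monotone if and only if
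\begin{itemize}
\item each class is monotone when it is alone, which is a finite linear-algebraic condition;
\item a strategy that meets an exchange set of another class contains all of it, and the two classes have proportional impacts on it; and
\item no strategy contains a stem of another class.
\end{itemize}
If a condition fails, there is a counterexample with affine costs that differ between classes only by constants. If all hold and the costs are strictly positive, every equilibrium lies on some MES (Proposition~\ref{pr:through}).

Theorem~\ref{thm:matroid} deduces that singleton games, constrained series-parallel games, and all matroid games have a MES for arbitrary class-specific costs and impacts. The monotonicity theorems of \citet{CDS} are thus recovered with one class and unit impacts. Conversely, suppose that every resource that is optional for one class is also optional for another. Then matroids, with resources grouped into blocks, give the only monotone structures.

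Finally, Corollary~\ref{cor:routing} treats single-OD routing games with at least two classes and edge-independent impacts. Here a series-parallel topology is no longer enough: the network must be a chain of parallel paths.

\subsection{Related Work}

For homogeneous users, \citet{Hall} proved that the equilibrium cost of an OD pair is monotone in its own demand. \citet{CDSpoa} obtained monotone loads in single-OD series-parallel networks. \citet{FGHPZ} showed that in matroid games the equilibrium cost of every resource is monotone in the demands and in the cost functions, and that this property characterizes matroids.

The most general result that we know for common costs is due to \citet{CWY}. They characterize the strategy sets for which no reduction of costs or demands can raise the equilibrium cost of a commodity. The one-class case of Theorem~\ref{thm:main} is a version for loads of their criterion (Remark~\ref{rm:CWY}), and we claim no novelty for it. Our counterexamples, like theirs, perturb an equilibrium supported on the cheapest strategies for a positive cost vector. What is new here is the treatment of several interacting classes.

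Multiclass traffic models go back to \citet{Dafermos}. With class-specific costs and equal impacts, uniqueness of equilibrium was studied by \citet{Mil00,Mil05} and \citet{Konishi}. \citet{HT} studied it for atomic splittable polymatroid games. For singleton strategies, equal impacts, and strictly increasing costs, the usual uniqueness argument adapts to give monotonicity. It rests on the conservation of the total load, which fails when impacts depend on the resource. Such impacts arise in mixed-autonomy traffic, where \citet{MH} found multiple equilibria and paradoxical comparative statics.

We borrow two classical tools. The first is the decomposition of a vector into elementary vectors \citep{Rock}, which \citet{GV} used for comparative statics of network flows. The second is the least-supersolution method for off-diagonally monotone systems \citep{Rhein,Tamir}, familiar in economics from the theory of gross substitutes \citep[see][]{GSV}. As in \citet{CDS}, we add a small increasing term to the costs and then let it vanish.

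\subsection{Organization of the paper}

Section~\ref{sc:model} presents the model. Section~\ref{sc:one} studies how one class responds to the load of the others. Section~\ref{sc:main} proves the characterization, and Section~\ref{sc:appl} applies it to matroid games and routing games. Section~\ref{sc:summary} concludes. Appendix~\ref{sc:supp} proves an auxiliary lemma, and Appendix~\ref{sc:symbols} lists the symbols.

\section{Multiclass Congestion Games and Equilibria}\label{sc:model}

A \emph{multiclass structure} $\cG$ consists of
\begin{itemize}
\item a finite set $\cR$ of \emph{resources};
\item a finite set $\cH$ of \emph{commodities}, where each $h\in\cH$ has a nonempty family $\cS^h$ of nonempty subsets of $\cR$, its \emph{strategies};
\item a partition of $\cH$ into \emph{classes} $\cH_k$, where each class $k$ has an \emph{impact vector} $w^k\in\R_{++}^{\cR}$.
\end{itemize}
A strategy of a class is a strategy of one of its commodities. The costs are not part of the structure. A \emph{cost profile} gives a continuous nondecreasing function $c^k_r\colon\R_+\to\R_+$ for each class $k$ and resource $r$.

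We write $\chi_s$ for the indicator vector of a set $s$, and $e_r$ for a unit vector. For $\pi\in\R^{\cR}$ we let $\pi(s)=\sum_{r\in s}\pi_r$. Vectors are ordered componentwise.

Given demands $\mu\in\R_+^{\cH}$, a \emph{feasible flow} is a family $f^h_s\ge0$ with $\sum_{s\in\cS^h}f^h_s=\mu^h$ for all $h$. It induces a \emph{usage} $z^k$ for each class and a vector $x$ of \emph{loads}:
\begin{equation}\label{eq:loads}
z^k=\sum_{h\in\cH_k}\sum_{s\in\cS^h}f^h_s\,\chi_s,\qquad x_r=\sum_k w^k_r z^k_r .
\end{equation}
The flow is a (Wardrop) \emph{equilibrium} if, for every class $k$ and every $h\in\cH_k$, each strategy $s$ with $f^h_s>0$ minimizes $\sum_{r\in s}c^k_r(x_r)$ over $\cS^h$. With one class and unit impacts this is the model of \citet{CDS}. At the other extreme, each commodity forms its own class.

\begin{example}\label{ex:jump}
There are two resources and two classes $\alpha,\beta$. Each class has one commodity, with strategies $\{1\}$ and $\{2\}$ and demand $m>0$. Let
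\[
w^\alpha=(1,2),\quad w^\beta=(2,1),\quad c^\alpha_1(x)=c^\beta_2(x)=2x,\quad c^\alpha_2(x)=c^\beta_1(x)=x+2 .
\]
The differences $c^k_1(x_1)-c^k_2(x_2)$ of the two classes add up to $3(x_1-x_2)$. If $x_1>x_2$ at equilibrium, then some class uses only resource~2. In either case this forces $x_2\ge x_1$, a contradiction. By symmetry, both loads have the same value $\xi$.

For $\xi<2$ each class strictly prefers the resource where its impact is~1, and for $\xi>2$ it strictly prefers the other. The equilibrium values are therefore
\[
\xi=m\ \ (m\le2),\qquad \xi=2\ \ (1\le m\le2),\qquad \xi=2m\ \ (m\ge1).
\]
No selection is continuous: it would have to equal $m$ on $(0,2)$ and $2m$ on $(2,\infty)$. Moreover, not every selection is monotone, since we may choose $\xi=3$ at $m=3/2$ and $\xi=2$ at $m=2$.
\end{example}

\begin{definition}
Given a cost profile, a \emph{MES} assigns to each $\mu\in\R^{\cH}_+$ an equilibrium load vector $x(\mu)$ in such a way that $\mu\le\mu'$ implies $x(\mu)\le x(\mu')$. The structure $\cG$ is \emph{monotone} if it has a MES for every cost profile.
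\end{definition}

Along a MES, the equilibrium cost of every commodity is also nondecreasing in every demand.

\begin{remark}\label{rm:minimal}
Delete every strategy that properly contains another strategy of the same commodity. Each equilibrium of the reduced game is an equilibrium of the original game, and the converse holds when the costs are strictly positive. Theorem~\ref{thm:main} shows that a reduced structure that is not monotone has a counterexample with strictly positive costs. Hence a structure is monotone if and only if its reduction is. \emph{From now on we assume that no strategy of a commodity contains another.}
\end{remark}

\section{Monotonicity of the Response of One Class}\label{sc:one}

In this section we fix a class $k$. For $\tau\in\R^{\cR}_{++}$ and $h\in\cH_k$, the \emph{active} strategies are those in $\cS^h(\tau)=\argmin_{s\in\cS^h}\tau(s)$. Let
\[
P^h=\co\{\chi_s: s\in\cS^h\},\qquad F^h(\tau)=\co\{\chi_s: s\in\cS^h(\tau)\},\qquad F(\tau)=\sum_{h\in\cH_k}F^h(\tau).
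\]
For every $\sigma\in\R^{\cR}$ and all small $\delta>0$ we have
\begin{equation}\label{eq:perturb}
\cS^h(\tau+\delta\sigma)=\argmin_{s\in\cS^h(\tau)}\sigma(s).
\end{equation}
Hence every nonempty face of $F(\tau)$ has the form $F(\tau')$ with $\tau'\in\R^{\cR}_{++}$, and the same holds for $F^h$.

Let $L(\tau)$ be the linear space parallel to $F(\tau)$. It is spanned by the differences $\chi_s-\chi_{s'}$ of active strategies of the same commodity. Its orthogonal complement $N(\tau)$ consists of the vectors $\pi$ such that $\pi(s)$ is constant on each $\cS^h(\tau)$.

A nonzero vector of a linear space is \emph{elementary} if its support is inclusion-minimal. We use two standard facts \citep{Rock}.
\begin{enumerate}[(E1)]
\item Every nonzero vector $v$ of the space is a sum of elementary vectors $\pi$ that \emph{conform} to it, meaning that $\pi_rv_r>0$ whenever $\pi_r\ne0$.
\item If $\pi\in N(\tau)$ is elementary with support $Z$, then every vector of $N(\tau)$ supported in $Z$ is a multiple of $\pi$. Equivalently, the projection of $L(\tau)$ on $\R^Z$ is the hyperplane orthogonal to $\pi$.
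\end{enumerate}

\begin{definition}
A \emph{mixed relation} of class $k$ at $\tau$ is an elementary vector of $N(\tau)$ with both positive and negative entries. The class is \emph{balanced} if, for every $\tau\in\R^{\cR}_{++}$, every mixed relation $\pi$ at $\tau$ satisfies $\pi(s)=0$ for all strategies $s$ of the class that are active at $\tau$.
\end{definition}

Flow conservation at an inner vertex of a network is a typical mixed relation. Up to scaling, a class has finitely many mixed relations, so being balanced is a finite condition.

\begin{remark}\label{rm:CWY}
Fix an active strategy $s$ and consider the equations $\ip{\pi}{z}=\pi(s)$ for $\pi\in N(\tau)$. The basic coordinates of their basic solutions are the ratios $\pi(s)/\pi_r$, with $\pi$ elementary and $\pi_r\neq0$. So a class is balanced exactly when all these basic solutions are nonnegative. This is the criterion of \citet{CWY} for immunity to the strong Braess paradox, which they also express through series-parallel matroids. Our proofs do not use their results.
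\end{remark}

The first lemma identifies changes of a background load $y$ that cannot lower any total load, once the class has re-equilibrated.

\begin{lemma}\label{lem:response}
Let class $k$ be balanced, and let the functions $d_r\colon\R_+\to\R_{++}$ be continuous and strictly increasing. For $y\in\R_+^{\cR}$ and $\mu\in\R_+^{\cH}$, let $u(y,\mu)$ be the unique minimizer of $\sum_r\int_0^{u_r}d_r$ over $y+\sum_{h\in\cH_k}\mu^hP^h$. Then $u$ is continuous. If $y\le y'$, $\mu\le\mu'$, and $y'-y$ is orthogonal to all mixed relations of the class, then $u(y,\mu)\le u(y',\mu')$.
\end{lemma}

\begin{proof}
Continuity follows from uniqueness and Berge's maximum theorem. With $d(u)=(d_r(u_r))_{r\in\cR}$, the minimizer is characterized by the first-order condition
\begin{equation}\label{eq:foc}
u\in y+\sum_{h\in\cH_k}\mu^hF^h(d(u)).
\end{equation}
Move linearly from $(y,\mu)$ to $(y',\mu')$, and let $u(t)$ be the minimizer at time $t\in[0,1]$.

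We first compare two times $t_1<t_2$ at which all commodities of the class have the same active strategies. Let $N$ be the corresponding space, and let $\Delta$ denote increments from $t_1$ to $t_2$. Both cost vectors lie in $N$, so $\Delta d\in N$. Also, $\Delta d$ has the same signs as $\Delta u$. Suppose that $\Delta u_r<0$ for some $r$. By (E1), some elementary $\pi\in N$ with $\pi_r<0$ conforms to $\Delta u$. Choose an active strategy $s^h$ for each commodity. Then \eqref{eq:foc} gives
\[
0<\ip{\pi}{\Delta u}=\ip{\pi}{\Delta y}+\sum_{h\in\cH_k}\Delta\mu^h\,\pi(s^h).
\]
The right-hand side is nonpositive if $\pi\le0$, and it is zero if $\pi$ is mixed. This contradiction shows that $u(t_1)\le u(t_2)$.

Now suppose that $u_r(0)>u_r(1)$. For each value between these two, consider the first time at which $u_r$ attains it. These times form an infinite set on which $u_r$ is strictly decreasing. Two of them have the same active strategies, contrary to what we have just shown.
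\end{proof}

We next describe the directions allowed by Lemma~\ref{lem:response} in combinatorial terms.

\begin{definition}\label{def:exchange}
Let $h\in\cH_k$.
\begin{itemize}
\item Two distinct strategies $s,s'$ are \emph{adjacent} if $\cS^h(\tau)=\{s,s'\}$ for some $\tau\in\R^{\cR}_{++}$. In this case $s\setminus s'$ and $s'\setminus s$ are \emph{exchange sets} of class $k$.
\item A resource $a$ is a \emph{stem} of class $k$ if $\cS^h(\tau)=\{s_0,s_1,s_2\}$ for some $\tau\in\R^{\cR}_{++}$, and there are two further distinct resources $i,j$ such that $s_0,s_1,s_2$ meet $\{a,i,j\}$ in $\varnothing$, $\{a,i\}$, $\{a,j\}$, respectively.
\end{itemize}
\end{definition}

In the second case, a small increase of $\tau_j$ or $\tau_i$ shows that $s_0$ is adjacent to $s_1$ and to $s_2$. So the stem $a$ lies in two distinct exchange sets, one containing $i$ and the other containing $j$.

\begin{lemma}\label{lem:local}
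Let class $k$ be balanced and let $b\in\R^{\cR}_+$. Then $b$ is orthogonal to all mixed relations of the class if and only if $b$ is constant on each of its exchange sets and vanishes at each of its stems.
\end{lemma}

\begin{proof}
Suppose that $b$ is orthogonal to all mixed relations. Let $\cS^h(\tau)$ be a pair or a triple as in Definition~\ref{def:exchange}, and let $M$ be the space spanned by its differences. For a generic $\sigma\in M^\perp$, \eqref{eq:perturb} gives $L(\tau+\delta\sigma)=M$. In the case of a pair, $e_r-e_q$ is then a mixed relation for any two resources $r,q$ of the same exchange set. So $b$ is constant on exchange sets. In the case of a triple, $e_i+e_j-e_a$ is a mixed relation. So $b_a=b_i+b_j=2b_a$, and $b_a=0$.

Conversely, let $b$ be constant on exchange sets and zero at stems. Suppose that a mixed relation $\pi$ at some $\tau$ has $\ip{\pi}{b}\ne0$. Choose such a pair with $F=F(\tau)$ of smallest dimension, and choose the sign of $\pi$ so that $\ip{\pi}{b}>0$. Let $X$ and $Y$ be the sets where $\pi$ is positive and negative, respectively. By (E2),
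\begin{equation}\label{eq:dim}
\dim F\ge|X|+|Y|-1\ge1 .
\end{equation}

\emph{Step 1: $F$ is determined by its coordinates in $X$.} Let $G=F(\tau')$ be a facet of $F$. Apply (E1) to $\pi$ in the larger space $N(\tau')$. One of the terms, say $\nu$, has $\ip{\nu}{b}>0$. It is not mixed, by minimality. Since $b\ge0$, it follows that $\nu\ge0$, and hence $\nu$ is supported in $X$. By (E2) we have $\nu\notin N(\tau)$, so
\begin{equation}\label{eq:facet}
N(\tau')=N(\tau)+\R\nu .
\end{equation}
Consequently, a vector of $L(\tau)$ that vanishes on $X$ is parallel to every facet of $F$. As $F$ is bounded, such a vector is zero. Thus the projection on $\R^X$ is injective on $L(\tau)$, and $\dim F\le|X|$.

By \eqref{eq:dim}, $Y$ consists of one resource $a$, and $F$ projects bijectively onto a full-dimensional polytope $Q\subset\R^X_+$. Scale $\pi$ so that $\pi_a=-1$. Since the class is balanced,
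\begin{equation}\label{eq:conserve}
z_a=\sum_{i\in X}\pi_iz_i\qquad\text{on each $F^h(\tau)$, and hence on $F$.}
\end{equation}

\emph{Step 2: the facets of $Q$.} Take $G$ and $\nu$ as above. If $\nu$ is a multiple of $\pi+e_a$, then $z_a$ is constant on $G$. Otherwise, let $\gamma=\min\{\pi_i/\nu_i:\nu_i>0\}$, attained at $i_0$. The vector $\pi'=\pi-\gamma\nu$ has entries of both signs.

By \eqref{eq:facet} and (E2), the vectors of $N(\tau')$ supported in $X\cup\{a\}$ are the linear combinations of $\pi$ and $\nu$. Those that vanish at $i_0$ are the multiples of $\pi'$. So $\pi'$ is a mixed relation at $\tau'$, and it vanishes on $G$ because the class is balanced. Then $\nu$ also vanishes on $G$. As $\nu\geq0$, this gives $z_{i_0}=0$ on $G$.

Each facet of $Q$ therefore lies in a coordinate hyperplane or in a level set of $\sum_{i\in X}\pi_iz_i$. If $\ell_0<\ell_1$ are the extreme values of $z_a$ on $F$, we conclude that
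\begin{equation}\label{eq:Q}
Q=\Big\{z\in\R^X_+:\ \ell_0\le\sum_{i\in X}\pi_iz_i\le\ell_1\Big\}.
\end{equation}

\emph{Step 3: $a$ is a stem.} Choose $h\in\cH_k$ such that $z_a$ is not constant on $F^h(\tau)$. Some $s_0\in\cS^h(\tau)$ avoids $a$, and by \eqref{eq:conserve} it avoids $X$.

Let $i\in X$. By \eqref{eq:Q}, some point of $F$ maximizes $z_a$ and vanishes on $X\setminus\{i\}$. Write it as a sum of points of the summands of $F$. The term in $F^h(\tau)$ has $z_a=1$ and vanishes on $X\setminus\{i\}$. So some $s_i\in\cS^h(\tau)$ contains $a$ and avoids $X\setminus\{i\}$. Now \eqref{eq:conserve} gives $i\in s_i$ and $\pi_i=1$.

By \eqref{eq:conserve} again, each strategy in $\cS^h(\tau)$ has at most one resource in $X$. By Step~1, it is determined by its intersection with $X$. Hence $\cS^h(\tau)=\{s_0\}\cup\{s_i:i\in X\}$. A small increase of $\tau$ on $X\setminus\{i\}$ shows that $s_0$ and $s_i$ are adjacent, so $b_i=b_a$. Therefore
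\[
0<\ip{\pi}{b}=(|X|-1)\,b_a .
\]
Thus $b_a>0$, and $X$ contains two distinct resources $i,j$. A small increase of $\tau$ on $X\setminus\{i,j\}$ leaves exactly $s_0,s_i,s_j$ active for $h$. So $a$ is a stem, which contradicts $b_a>0$.
\end{proof}

\section{Monotonicity in Multiclass Congestion Games}\label{sc:main}

For classes $k,l$ and a set $t\subseteq\cR$, let
\[
b^{kl}(t)=\sum_{r\in t}\frac{w^l_r}{w^k_r}\,e_r .
\]
This is the load that one unit of class $l$ places on $t$, measured in the units of class $k$. A resource is \emph{optional} for class $k$ if, for some $h\in\cH_k$, it belongs to some but not all strategies of $h$. By Lemma~\ref{lem:connected} in Appendix~\ref{sc:supp}, the optional resources of a class are exactly those that lie in its exchange sets.

\begin{theorem}\label{thm:main}
Let $\cG$ be a multiclass structure in which no strategy of a commodity contains another. The following are equivalent.
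\begin{enumerate}
\item[\upshape(i)] $\cG$ is monotone.
\item[\upshape(ii)] $\cG$ has a MES for all costs of the form $c^k_r(x)=\alpha_rx+\beta^k_r$ with $\alpha_r\ge0$ and $\beta^k_r>0$.
\item[\upshape(iii)] Each class $k$ is balanced, and its mixed relations are orthogonal to $b^{kl}(t)$ for every strategy $t$ of every class $l\ne k$.
\item[\upshape(iv)] Each class alone forms a monotone structure. Moreover, for all classes $k\ne l$ and every strategy $t$ of class $l$:
\begin{enumerate}
\item[\upshape(a)] if $t$ meets an exchange set $A$ of class $k$, then $A\subseteq t$ and $w^l_r/w^k_r$ is constant on $A$;
\item[\upshape(b)] $t$ contains no stem of class $k$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, (iii) holds if and only if all classes are balanced and (a), (b) hold. We prove that (i), (ii), and (iii) are equivalent. Applied to a single class, this shows that the class is monotone exactly when it is balanced, and the equivalence with (iv) follows. Clearly (i) implies (ii).

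\medskip\noindent
(ii)$\Rightarrow$(iii). Suppose that (iii) fails. Then there are a mixed relation $\pi$ of a class $k$ at some $\tau$, a commodity $g\in\cH_l$, and a strategy $t\in\cS^g$, such that $b=b^{kl}(t)$ is not orthogonal to $\pi$. Here either $l\ne k$, or $l=k$ and $t$ is active at $\tau$.

Multiply $\pi$ by a nonzero scalar so that $\ip{\pi}{b}=\ip{\pi}{\pi}$, and let $Z$ be its support. By (E2), there is $v\in L(\tau)$ such that $b+v$ agrees with $\pi$ on $Z$.

For each $h\in\cH_k$, put one unit of flow on every strategy in $\cS^h(\tau)$, and give zero demand to the other classes. Let $\bar\mu$ be the resulting demand vector and $\bar u$ the usage of class $k$. Define
\[
c^k_r(x)=\begin{cases}\tau_r+\delta\,(x/w^k_r-\bar u_r)&\text{if }r\in Z,\\ \tau_r&\text{otherwise,}\end{cases}
\]
where $\delta>0$ is small enough to make all intercepts positive. The other classes have the same costs, plus a large constant on each resource outside $t$. This profile has the form in (ii).

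Consider the demands $\bar\mu+\eta e_g$ for $\eta\in[0,1]$. If $l\ne k$, the large constant forces $g$ onto $t$, because every other strategy of $g$ has a resource outside $t$. In both cases, therefore, class $k$ faces a fixed background load. At equilibrium the vector $u=(x_r/w^k_r)_{r\in\cR}$ then minimizes a convex potential as in Lemma~\ref{lem:response}. This potential is strictly convex in the coordinates in $Z$, so the equilibrium loads on $Z$ are unique.

For small $\eta\ge0$, the vector $u=\bar u+\eta(b+v)$ is obtained by adding $\eta$ to the flow of $g$ on $t$ and making small transfers among the active strategies of each commodity of class $k$. The costs of class $k$ become $\tau+\delta\eta\pi$. By \eqref{eq:perturb} its active strategies are unchanged, so this flow is an equilibrium. Every resource with $\pi_r<0$ now has a strictly smaller load than at $\bar\mu$. Hence there is no MES.

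\medskip\noindent
(iii)$\Rightarrow$(i). Fix a cost profile. The plan is to let each class respond to conjectured loads on the resources that are optional for several classes, and then to take the least conjecture that is confirmed.

\emph{Step 1: bundles.} Suppose that an exchange set $A$ of one class meets an exchange set $B=t\setminus t'$ of another. By (a), $A\subseteq t$. Since $A\not\subseteq t'$, (a) also gives $A\cap t'=\varnothing$. Thus $A\subseteq B$, and by symmetry $A=B$.

Call a set a \emph{bundle} if it is an exchange set of at least two classes, and let $\cB$ be the family of bundles. An exchange set that meets a bundle is equal to it. So the bundles are pairwise disjoint. They contain no stems, since a stem lies in two distinct exchange sets.

By (a), every strategy contains or avoids each bundle $A$, and the classes that use $A$ have proportional impacts on it. Fix a resource $r_A\in A$. There are then constants $\theta_r>0$ such that every feasible flow satisfies
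\begin{equation}\label{eq:theta}
x_r=\theta_r\,x_{r_A}\qquad\text{for all }r\in A.
\end{equation}
Let $\cR_k$ be the union of those exchange sets of class $k$ that are not bundles. The resources in $\cR_k$ are optional for class $k$ only. A resource outside the bundles and the sets $\cR_k$ is optional for no class.

\emph{Step 2: responses to a conjecture.} Fix $\eps>0$ and a strategy $t^h\in\cS^h$ for each commodity. A conjecture is a vector $p\in\R_+^{\cB}$, where $p_A$ stands for the load of $r_A$. For each class $k$, define costs and a background by
\begin{align}
d^k_r(u)&=\begin{cases}c^k_r(w^k_ru)+\eps(1+u)&\text{if }r\in\cR_k,\\ \eps(1+u)&\text{otherwise,}\end{cases}\label{eq:d}\\
y^k(p,\mu)&=\sum_{A\in\cB}\Big(\frac1{\eps|A|}\sum_{r\in A}c^k_r(\theta_rp_A)\Big)\chi_A+\sum_{l\ne k}\sum_{h\in\cH_l}\mu^h\,b^{kl}(t^h\cap\cR_k).\label{eq:y}
\end{align}
Every exchange set of class $k$ is a bundle or lies in $\cR_k$. By Step~1, (a), and (b), each vector $\chi_A$ and $b^{kl}(t^h\cap\cR_k)$ is constant on the exchange sets of class $k$ and zero at its stems. By Lemma~\ref{lem:local}, these vectors are orthogonal to its mixed relations. Their coefficients in \eqref{eq:y} are nonnegative, continuous, and nondecreasing in $(p,\mu)$.

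Let $u^k(p,\mu)$ be the minimizer in Lemma~\ref{lem:response} for the costs $d^k$ and the background $y^k(p,\mu)$. By that lemma, it is continuous and nondecreasing in $(p,\mu)$. By \eqref{eq:foc}, the vector $z^k=u^k-y^k$ is the usage of a feasible flow of class $k$ that uses only cheapest strategies for $d^k(u^k)$.

\emph{Step 3: the least fixed point.} The load that these flows place on $r_A$ is
\[
\Phi_A(p,\mu)=\sum_kw^k_{r_A}\,z^k_{r_A}(p,\mu).
\]
The map $\Phi$ is continuous and nonnegative, and it is bounded for fixed $\mu$. The coordinate $y^k_{r_A}$ depends only on $p_A$. Hence $\Phi_A$ is nondecreasing in $\mu$ and in every $p_B$ with $B\ne A$.

The set $\Sigma(\mu)=\{p\ge0:\Phi(p,\mu)\le p\}$ is nonempty and closed. It is also closed under componentwise minima. Indeed, let $q$ be the minimum of $p,p'\in\Sigma(\mu)$, and suppose that $q_A=p_A$, say. Then $\Phi_A(q,\mu)\le\Phi_A(p,\mu)\le q_A$. So $\Sigma(\mu)$ has a least element $\underline p(\mu)$, namely the one with the smallest sum of coordinates.

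This element is a fixed point of $\Phi(\cdot,\mu)$. Otherwise $\Phi_A(\underline p,\mu)<\underline p_A$ for some $A$. Then $\underline p_A>0$, and a small decrease of this coordinate preserves all the inequalities defining $\Sigma(\mu)$, a contradiction. Finally, $\mu\le\mu'$ implies $\Sigma(\mu')\subseteq\Sigma(\mu)$, so $\underline p$ is nondecreasing.

\emph{Step 4: monotone approximate equilibria.} Let $f^\eps(\mu)$ consist of the flows of Step~2 at $(\underline p(\mu),\mu)$. By \eqref{eq:theta} and \eqref{eq:y}, its loads satisfy
\[
x_r=\theta_r\,\underline p_A(\mu)\ \ \text{for }r\in A\in\cB,\qquad x_r=w^k_r\,u^k_r(\underline p(\mu),\mu)\ \ \text{for }r\in\cR_k .
\]
Every other load is a fixed nonnegative linear combination of the demands. So all loads are nondecreasing in $\mu$. Moreover,
\begin{align*}
\sum_{r\in A}d^k_r(u^k_r)&=\sum_{r\in A}\big(c^k_r(x_r)+\eps(1+z^k_r)\big)&&\text{for }A\in\cB,\\
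d^k_r(u^k_r)&=c^k_r(x_r)+\eps(1+x_r/w^k_r)&&\text{for }r\in\cR_k .
\end{align*}
Two strategies of a commodity of class $k$ differ only in whole bundles and in resources of $\cR_k$. Hence, under the true costs, each strategy used by $f^\eps(\mu)$ is within $\eps C(\mu)$ of the cheapest one, where $C(\mu)$ does not depend on $\eps$.

\emph{Step 5: the limit.} For each $\mu$ the feasible flows form a compact set. By Tychonoff's theorem, the sequence of maps $f^{1/n}$ has a cluster point $f$ in the product of these sets. Given $\mu\le\mu'$, some subsequence converges to $f$ at both $\mu$ and $\mu'$. By Step~4 and the continuity of the costs, $f(\mu)$ and $f(\mu')$ are equilibria, and their loads are ordered. So the loads of $f$ form a MES.
\end{proof}

\begin{remark}
One linear program decides whether a given pair or triple of strategies equals $\cS^h(\tau)$ for some $\tau\in\R^{\cR}_{++}$. So conditions (a) and (b) can be checked in polynomial time when the strategies are listed explicitly and the impacts are rational.
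\end{remark}

In the next two examples, each of the classes $\alpha,\beta$ has one commodity, and we write $12$ for $\{1,2\}$.

\begin{example}\label{ex:stem}
Let $\cS^\alpha=\{12,13,4\}$. This class is balanced. With all three strategies active, its only mixed relation is $e_2+e_3-e_1$, up to scaling. With two strategies active, its mixed relations are differences of unit vectors within an exchange set. The exchange sets are $2,3,4,12,13$, and the only stem is $1$.

If $\cS^\beta=\{4,5\}$, the structure is monotone for all impacts. If instead $\cS^\beta=\{123\}$ and all impacts are~1, then (a) holds and (b) fails. To see the effect, take $c^\alpha_1=1$, $c^\alpha_2(x)=c^\alpha_3(x)=x$, $c^\alpha_4=3$, and $\mu^\alpha=4$. For $\mu^\beta\in[0,2]$, the unique equilibrium has $x_2=x_3=2$ and $x_1=4-\mu^\beta$.
\end{example}

\begin{example}\label{ex:ratio}
Let $\cS^\alpha=\{12,23,34\}$ and $\cS^\beta=\{125,126\}$. Up to scaling, the only mixed relations are $e_1-e_2$ and $e_3-e_4$. They belong to class $\alpha$ and occur when exactly $12$ and $34$ are active. By (iii), the structure is monotone if and only if $w^\beta_1/w^\alpha_1=w^\beta_2/w^\alpha_2$.
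\end{example}

Since equilibria need not be unique, one may ask whether a given equilibrium can be continued monotonically.

\begin{proposition}\label{pr:through}
Let $\cG$ be monotone and let all costs be strictly positive. For every equilibrium load vector $x^*$ at a demand $\mu^*$, there is a MES with $x(\mu^*)=x^*$.
\end{proposition}

\begin{proof}
Let $z^{*k}$ be the usages of an equilibrium with loads $x^*$. We center the perturbation in the previous proof at this equilibrium. For $r\in\cR_k$, replace the term $\eps(1+u)$ in \eqref{eq:d} by $\eps(u-x^*_r/w^k_r)$. For $r$ in a bundle, subtract the constant $1+z^{*k}_r$ from $y^k_r$. Since $c^k_r(0)>0$, for small $\eps$ we still have $d^k>0$ and $y^k\ge0$. The increments of $y^k$ are unchanged, so Steps 2--5 remain valid, again with errors of order $\eps$.

Put $p^*_A=x^*_{r_A}$. At $(p^*,\mu^*)$ and with usage $z^{*k}$, the perturbation vanishes on $\cR_k$ and on the bundles. So $y^k+z^{*k}$ satisfies \eqref{eq:foc}. Hence $z^k(p^*,\mu^*)=z^{*k}$ and $\Phi(p^*,\mu^*)=p^*$.

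By the argument of Step~3 with the order reversed, the nonempty compact set $\{p\ge0:\Phi(p,\mu)\ge p\}$ has a greatest element $\overline p(\mu)$. It is a fixed point and is nondecreasing in $\mu$. Every fixed point lies between $\underline p(\mu)$ and $\overline p(\mu)$. Select $p^*$ at $\mu^*$, select $\overline p(\mu)$ at all other $\mu\ge\mu^*$, and select $\underline p(\mu)$ elsewhere. This selection of fixed points is nondecreasing. Using it in Steps 4 and~5 gives a MES through $x^*$.
\end{proof}

\section{Matroid Games and Routing Games}\label{sc:appl}

We use the following theorem of \citet{GGMS}. A nonempty family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to a difference of two unit vectors.

\begin{definition}
A multiclass structure is \emph{matroidal} if $\cR$ can be partitioned into \emph{blocks} so that
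\begin{itemize}
\item every strategy is a union of blocks;
\item the classes that use a block have proportional impacts on it; and
\item the strategies of each commodity, viewed as sets of blocks, are the bases of a matroid.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:matroid}
\leavevmode
\begin{enumerate}
\item[\upshape(1)] Every matroidal structure is monotone. In particular, if each $\cS^h$ is the family of bases of a matroid, then a MES exists for all classes, impacts, and cost profiles.
\item[\upshape(2)] Suppose that every resource that is optional for some class is optional for at least two classes. Then the structure is monotone if and only if it is matroidal.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix a class $k$ and $\tau\in\R^{\cR}_{++}$. The space $L(\tau)$ is spanned by edge directions of the polytopes $P^h$, which have the form $\chi_A-\chi_B$ for blocks $A,B$. So $N(\tau)$ is defined by equations $\pi(A)=\pi(B)$.

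Let $\pi$ be a mixed relation. If it had at most one nonzero entry in each block, its positive part would satisfy the same equations, and $\pi$ would not be elementary. So its support contains two resources $r,q$ of one block. Since $e_r-e_q\in N(\tau)$, the relation $\pi$ is a multiple of $e_r-e_q$. Also $e_r\notin N(\tau)$, so class $k$ uses this block. It follows that $\pi$ vanishes on every strategy, and that it is orthogonal to $b^{kl}(t)$ for every strategy $t$ of any class $l$. Thus condition (iii) of Theorem~\ref{thm:main} holds. For the last assertion, take blocks of size one.

(2) Let the structure be monotone. By the hypothesis and Step~1 of the proof of Theorem~\ref{thm:main}, every exchange set is a bundle. Take as blocks the bundles and the remaining single resources. The first two requirements were established in that step.

Adjacent strategies differ by the replacement of one block with another. By Lemma~\ref{lem:connected}, all strategies of a commodity $h$ therefore have the same number of blocks. So all of them are active when $\tau_r$ is the reciprocal of the size of the block containing $r$. By \eqref{eq:perturb}, every edge of $P^h$ then joins adjacent strategies. The theorem of \citet{GGMS} gives the third requirement. The converse is part~(1).
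\end{proof}

Singleton games are matroid games of rank one, and \citet{CDS} observe that constrained series-parallel games are matroid games. So part~(1) extends both of their monotonicity theorems. The hypothesis of part~(2) holds, for instance, when every strategy family occurs in at least two classes. Examples~\ref{ex:stem} and~\ref{ex:ratio} show that it cannot be dropped.

\begin{remark}
If each $\cS^h$ is the family of bases of a matroid, the selection can be made nondecreasing jointly in the demands and the impacts. Indeed, there are then no mixed relations, so the construction in Theorem~\ref{thm:main} works with every single resource treated as a bundle. The responses $z^k(p,\mu)$ do not depend on $w$. Hence $\Phi$ and $\underline p$ are nondecreasing in $w$, and Step~5 can be applied to the product over all pairs $(\mu,w)$. Along this selection, lowering the impact of a class on a resource harms no user.
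\end{remark}

We turn to routing games. A \emph{chain of parallel paths} is a series composition of networks, each of which consists of one or more internally vertex-disjoint directed paths from its source to its sink. These networks also appear in the study of Braess's paradox for flows over time \citep{MLS}.

\begin{corollary}\label{cor:routing}
Consider a directed network in which every edge lies on a simple path from the origin $\mathsf O$ to the destination $\mathsf D$. Suppose that there are at least two classes, that each has one commodity whose strategies are all the simple $\mathsf O$--$\mathsf D$ paths, and that the impact of each class is the same on all edges. Then the structure is monotone if and only if the network is a chain of parallel paths.
\end{corollary}

\begin{proof}
A chain of parallel paths is matroidal, with its constituent paths as blocks. Conversely, let the structure be monotone. Every exchange set is a bundle, so two exchange sets with a common edge coincide.

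Fix a simple $\mathsf O$--$\mathsf D$ path $s$, and order its vertices along it. An \emph{ear} is a simple path from a vertex of $s$ to a later one, with no edge or inner vertex on $s$. Its \emph{span} is the part of $s$ between its ends. Replacing the span by the ear gives a path adjacent to $s$: give the ear and the span equal weight, and give a large weight to all edges outside $s$ and the ear. So ears and spans are exchange sets. Hence distinct spans are edge-disjoint, and so are distinct ears.

Suppose that two ears $E_1,E_2$ share an inner vertex, and that $E_1$ starts no later than $E_2$. Follow $E_1$ to its first inner vertex on $E_2$, and then follow $E_2$. The result is an ear that shares an edge with both, so $E_1=E_2$. Thus $s$ and its ears form a chain of parallel paths.

It remains to show that every simple $\mathsf O$--$\mathsf D$ path $t$ stays within this chain. Cut $t$ at the vertices of $s$. Each piece is an edge of $s$, an ear, or a piece that ends earlier on $s$ than it starts. Suppose that there is a piece of the last kind, and let the first one end at $v$. Up to that piece, $t$ has moved forward and has passed $v$ without visiting it. So $v$ is an inner vertex of the span of an ear $E$ already used by $t$.

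Let $v'$ be the end of $E$. To go from $v$ to $\mathsf D$ without revisiting $v'$, the path $t$ must use an ear whose span has $v'$ as an inner vertex. This span contains the last edge of the span of $E$ and is different from it, a contradiction.
\end{proof}

With one class, every series-parallel network is monotone \citep[Proposition~3.12]{CDSpoa}. With two classes, the property already fails for the four-edge series-parallel network whose paths are $12$, $13$, and $4$.

\section{Summary and open problems}\label{sc:summary}

We have characterized the multiclass structures that have a monotonic equilibrium selection for all continuous nondecreasing class-specific costs. Beyond the requirement on each class alone, the interaction between classes is governed by exchange sets and stems, which involve at most three strategies of one commodity. In particular, the singleton theorem of \citet{CDS} requires neither common costs nor equal impacts, and in this generality it holds for all matroids.

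Two questions are not settled here. First, the multiple equilibria of Example~\ref{ex:jump} involve impacts that vary across resources. We do not know whether every monotone structure with unit impacts has unique equilibrium loads for strictly increasing costs. Second, our loads are linear in the usages of the classes. It would be of interest to characterize monotonicity for prescribed nonlinear ways of combining the usages.

\appendix

\section{Supplementary proofs}\label{sc:supp}

\begin{lemma}\label{lem:connected}
Any two strategies of a commodity are joined by a sequence of strategies in which consecutive terms are adjacent. Consequently, a resource is optional for a class if and only if it lies in an exchange set of that class.
\end{lemma}

\begin{proof}
Consider the adjacency graph on $\cS^h$. By \eqref{eq:perturb}, every edge of the polytope $F^h(\tau)$ joins adjacent strategies. The graph of a polytope is connected, so $\cS^h(\tau)$ lies in one component of the adjacency graph. For $\tau'$ close to $\tau$ we have $\cS^h(\tau')\subseteq\cS^h(\tau)$. Thus this component is locally constant in $\tau$, and hence constant on $\R^{\cR}_{++}$.

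Every strategy $s$ is active for some $\tau$. Indeed, $s$ contains no other strategy of $h$, so it suffices to take $\tau$ small on $s$ and equal to~1 elsewhere. This proves the first claim.

If a resource lies in $s$ and not in $s'$, some step of a sequence from $s$ to $s'$ drops it, so it lies in an exchange set. The converse is immediate.
\end{proof}

\section{List of symbols}\label{sc:symbols}

\begin{tabular}{ll}
$b^{kl}(t)$ & load of one unit of class $l$ on $t$, in the units of class $k$\\
$\cB$ & family of bundles\\
$c^k_r$, $w^k_r$ & cost function and impact of class $k$ on resource $r$\\
$F^h(\tau)$, $F(\tau)$ & convex hull of the active strategies of $h$, and the sum over a class\\
$\cH$, $\cH_k$ & set of commodities, and commodities of class $k$\\
$L(\tau)$, $N(\tau)$ & linear space parallel to $F(\tau)$, and its orthogonal complement\\
$P^h$ & convex hull of the strategies of $h$\\
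$\cR$, $\cR_k$ & set of resources, and resources optional for class $k$ only\\
$\cS^h$, $\cS^h(\tau)$ & strategies of $h$, and those active at $\tau$\\
$x$, $z^k$ & load vector and usage of class $k$, defined in \eqref{eq:loads}\\
$\mu$ & demand vector\\
$\Phi(p,\mu)$ & loads induced on the bundles by the conjecture $p$
\end{tabular}

\end{document}
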